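# On the Worst-case Limits of Temporal-difference Learning with General Discount Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far Schapire and Warmuth's worst-case analysis of temporal-difference learning extends beyond geometric discounting. An on-line learner predicts, under square loss, an average of all future reinforcements taken with fixed nonnegative weights $g_k$. Suppose that reinforcements and instances are bounded, that the dimension is unrestricted, and that some linear predictor of bounded norm fits the data exactly. In this setting we find the minimax total loss on $\ell$ trials, up to universal constant factors, for every $g$ and every $\ell$. The loss stays bounded if and only if $g$ satisfies a linear recurrence, that is, if and only if the outcomes obey a Bellman equation of finite order. Fast decay does not suffice: for weights proportional to $e^{-k^\beta}$, the loss is bounded when $\beta=1$ and has order $(\ln \ell)^{1/\beta}$ for every other $\beta>0$.

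## 1 Introduction

Consider a learner that sees a vector $\mathbf x_t\in\mathbb R^N$ at each time $t=1,2,\ldots$, announces a number $\hat y_t$, and is then shown a reinforcement $r_t$. It is charged $(\hat y_t-y_t)^2$, where the outcome

$$y_t:=\sum_{k=0}^\infty g_k\,r_{t+k} \tag{1}$$

is a weighted average of the reinforcements still to come. For example, $r_t$ could be the daily inflow to a reservoir, with $g_k$ expressing how much the operator cares about water that arrives $k$ days from now. If infinitely many weights are positive, the learner is never told any outcome exactly.

Schapire and Warmuth [13] analyzed this problem for geometric weights, using variants of Sutton's temporal-difference algorithms [14]. Their bounds hold for arbitrary sequences and do not involve the dimension. In particular, on a *noise-free* sequence, where $y_t=\mathbf u\cdot\mathbf x_t$ for some $\mathbf u$, the total loss stays bounded however long the sequence runs. If $\mathbf u$ and the instances have norm at most one, they show that the best such bound is $1/(1-\gamma^2)$, where $\gamma$ is the discount rate. Their introduction also mentions averaging over a finite window. There, too, bounded loss is possible, since the learner can wait for each outcome.

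One might expect the same for any weights that decay quickly enough. We show that this is false, and we identify the quantity that does govern the loss. Let $V(\ell)$ be the minimax loss on $\ell$ noise-free trials when $|r_t|$, $\|\mathbf x_t\|$ and $\|\mathbf u\|$ are at most one and the dimension is unrestricted. Our main result is that, for all nonnegative weights with sum one and all $\ell$, $V(\ell)$ is within universal constant factors of

$$\Delta(\ell):=\min_{d\ge1}\,\bigl(d+\ell\,\varepsilon_d\bigr)+\ell\,\tau_\ell^2 . \tag{2}$$

Here $\tau_d=\sum_{k\ge d}g_k$, and $\varepsilon_d$ is an eigenvalue-type quantity defined in Section 2. Informally, $\varepsilon_d$ measures how much of the uncertainty about old outcomes is not controlled by the uncertainty about the $d$ latest ones.

Evaluating (2) gives the following orders for large $\ell$. In the last three rows the constant factors may depend on $\gamma$, $\beta$ or $\alpha$.

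| $g_k$ proportional to | Order of $V(\ell)$ |
|---|---|
| $\sum_{i=1}^n p_i\gamma_i^k$, with $p_i>0$ and distinct $\gamma_i\in(0,1)$ | $\sum_i 1/(1-\gamma_i^2)$ |
| $\gamma^k/(k+1)$, with $0<\gamma<1$ | $\ln\ell$ |
| $e^{-k^\beta}$, with $\beta>0$ and $\beta\ne1$ | $(\ln\ell)^{1/\beta}$ |
| $(k+1)^{-\alpha}$, with $\alpha>1$ | $\ell^{1/(2\alpha-1)}$ |

Thus, discounting the future more steeply than geometrically can turn a bounded loss into an unbounded one. In general, we prove that a bound of Schapire and Warmuth's form exists exactly when $g$ satisfies a linear recurrence. The restriction applies to every algorithm, whatever its running time or memory.

The closest later worst-case analyses that we know of retain the one-step Bellman equation. Forster and Warmuth [6] obtain relative loss logarithmic in $\ell$ in fixed dimension, and Li [11] compares TD(0) with the residual gradient method. Other discount functions have been studied with different aims. Lattimore and Hutter [10] characterize those that give time-consistent plans, while Kurth-Nelson and Redish [9] and Fedus et al. [5] approximate hyperbolic discounting by combining learners with several geometric rates. We know of no earlier characterization of the noise-free loss for general weights.

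Several of our tools are borrowed. The algorithm applies the step-by-step completion principle of Parrott [12] and Arveson [1], which is also the basis of $H^\infty$ estimation; Hassibi, Sayed and Kailath [8] connected that theory with the Widrow-Hoff rule. The lower bound starts from Schapire and Warmuth's device of a late reinforcement with a hidden sign. It also uses Douglas's factorization argument [4] and a theorem of Bonsall [2] on Hankel matrices.

Section 2 sets up the model and defines $\varepsilon_d$. Sections 3 and 4 present and analyze the algorithm. Section 5, the main part of the paper, proves the matching lower bound. Section 6 treats particular discount functions, and Section 7 discusses what remains open.

## 2 The prediction model

A *discount function* is a sequence $g_0,g_1,\ldots\ge0$ with sum one. It is known to the learner. A training sequence $S$ consists of instances $\mathbf x_t\in\mathbb R^N$ and reinforcements $r_t\in\mathbb R$ for which the sums (1) converge absolutely. The prediction $\hat y_t$ may depend on $\mathbf x_1,\ldots,\mathbf x_t$ and $r_1,\ldots,r_{t-1}$. As in [13], the losses of an algorithm $A$ and of a vector $\mathbf u$ are

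$$L^\ell(A,S):=\sum_{t=1}^\ell(y_t-\hat y_t)^2,\qquad L^\ell(\mathbf u,S):=\sum_{t=1}^\ell(y_t-\mathbf u\cdot\mathbf x_t)^2 .$$

Unmarked norms are Euclidean norms or the corresponding operator norms. Call $S$ *admissible* for $\ell$ trials if $|r_t|\le1$ and $\|\mathbf x_t\|\le1$ for all $t$, and $L^\ell(\mathbf u,S)=0$ for some $\mathbf u$ with $\|\mathbf u\|\le1$. Define

$$V(\ell):=\sup_N\ \inf_A\ \sup_{S\text{ admissible}}L^\ell(A,S).$$

Always predicting zero shows that $V(\ell)\le\ell$.

The effect of unseen reinforcements on earlier outcomes is described by the Hankel matrix $H=(g_{k+j})_{k,j\ge0}$. If $r_s=0$ for $s<t$ and $r_{t+j}=a_j$ for $j\ge0$, then

$$y_{t-k}=(Ha)_k\qquad(0\le k<t).$$

For a sequence $v=(v_0,v_1,\ldots)$, we write $v_{<d}$ for its first $d$ entries and $v_{\ge d}$ for the rest. We use two elementary facts repeatedly. First, for any Hankel matrix, delaying the input by $n$ places deletes the first $n$ entries of the output. Second,

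$$\|(Ha)_{\ge d}\|\le\tau_d\|a\|, \tag{3}$$

because the matrix involved is nonnegative with all row and column sums at most $\tau_d$.

For $d\ge1$, let $\varepsilon_d$ be the least nonnegative number such that

$$\|(Ha)_{\ge d}\|^2\le\|(Ha)_{<d}\|^2+\varepsilon_d\|a\|^2\quad\text{for all square-summable }a. \tag{4}$$

The numbers $\varepsilon_d$ are nonincreasing, and $\varepsilon_d\le\tau_d^2$ by (3). They can be much smaller than $\tau_d^2$. For geometric weights, $Ha$ is always a multiple of $(\gamma^k)_k$, so $\varepsilon_d=0$ as soon as $\gamma^{2d}\le1/2$.

For comparison, consider the strategy of *waiting*. Cut off the sum (1) after $d$ terms, and run $d$ copies of the Widrow-Hoff algorithm in rotation, as is standard for delayed feedback [16]. Each copy receives its truncated outcome before its next turn. On an admissible sequence, truncation changes each outcome by at most $\tau_d$. The Widrow-Hoff bound ([3]; Theorem 2 of [13] with $\gamma=0$) therefore gives a total loss of $O(d+\ell\tau_d^2)$. Apart from its last term, formula (2) says that the most one can gain over waiting is to replace $\tau_d^2$ by $\varepsilon_d$.

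## 3 A prediction algorithm

The algorithm $A_{d,b}$ has an integer parameter $d\ge1$ and a real parameter $b>0$. It is also given a bound $X$ on the norms of the instances.

A *scenario* is a pair $z=(r,\mathbf u)$, where $r$ is a finitely supported reinforcement sequence and $\mathbf u\in\mathbb R^N$. Its outcomes $y_s(z)$ are linear functions of $z$. After seeing $\mathbf x_t$, the algorithm assigns each scenario a budget

$$Q_t(z):=(1+b)\sum_{s\le t}\bigl(y_s(z)-\mathbf u\cdot\mathbf x_s\bigr)^2+100\Bigl(1+\frac1b\Bigr)dX^2\|\mathbf u\|^2+2\varepsilon_d\|r\|^2 .$$

The unspent part of this budget is

$$P_t(z):=Q_t(z)-\sum_{s<t}\bigl(y_s(z)-\hat y_s\bigr)^2 .$$

Let $Z_t$ be the set of scenarios that agree with the observed $r_1,\ldots,r_{t-1}$. The prediction is

$$\hat y_t:=\sup_{z\in Z_t}\Bigl(y_t(z)-\sqrt{P_t(z)}\Bigr). \tag{5}$$

We show next that this is well defined and keeps the learner within budget in all scenarios of $Z_t$ at once.

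## 4 Upper bounds

We first treat finitely supported reinforcements, and then remove that restriction.

**Lemma 1:** *If $\|\mathbf x_t\|\le X$ for all $t$, then the predictions (5) are well defined. If also only finitely many reinforcements of $S$ are nonzero, then for all $\ell$ and $\mathbf u$,*

$$L^\ell(A_{d,b},S)\le(1+b)L^\ell(\mathbf u,S)+100\Bigl(1+\frac1b\Bigr)dX^2\|\mathbf u\|^2+2\varepsilon_d\sum_t r_t^2 .$$

**Proof** We first show that every scenario $h=(r,\mathbf u)$ with $r_1=\cdots=r_{t-1}=0$ satisfies

$$\sum_{s\le t}y_s(h)^2\le Q_t(h). \tag{6}$$

Put $a_j=r_{t+j}$, $v=Ha$ and $\theta=\varepsilon_d\|a\|^2$. The left side of (6) is $\|v_{<t}\|^2$. Applying (4) to $a$ delayed by $jd$ places gives $2\|v_{\ge(j+1)d}\|^2\le\|v_{\ge jd}\|^2+\theta$. By induction,

$$\|v_{\ge jd}\|^2\le2^{-j}\|v\|^2+\theta .$$

Let $J$ be the least $j\ge0$ with $2^{-j}\|v\|^2\le\theta$, or $\infty$ if there is none. Set $n=\min(t,Jd)$ and $w=v_{<n}$. Then $\|v_{<t}\|^2\le\|w\|^2+2\theta$.

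We claim that $\|w\|_1\le10\sqrt d\,\|w\|$. For $n\le d$ this follows from the Cauchy-Schwarz inequality. Otherwise $J\ge2$, so $\theta<\|v\|^2/2$. Since (4) gives $\|v\|^2\le2\|v_{<d}\|^2+\theta$, we have $\|v\|\le2\|w\|$. For $j<J$, the entries of $v$ in $[jd,(j+1)d)$ have squared norm at most $2^{1-j}\|v\|^2$. Hence

$$\|w\|_1\le\sqrt d\sum_{j\ge0}2^{(1-j)/2}\|v\|\le5\sqrt d\,\|v\|\le10\sqrt d\,\|w\|,$$

as claimed. Now let $p_k=\mathbf u\cdot\mathbf x_{t-k}$ for $k<n$. Then

$$\|w\|^2=w\cdot(w-p)+w\cdot p\le\|w\|\bigl(\|w-p\|+10\sqrt d\,X\|\mathbf u\|\bigr).$$

Inequality (6) follows from $(x+y)^2\le(1+b)x^2+(1+1/b)y^2$.

Next, assume inductively that $P_t\ge0$ on $Z_t$; this is clear for $t=1$. Take $z,z'\in Z_t$ and put $h=z'-z$. The function $\sigma\mapsto P_t(z+\sigma h)$ is a polynomial of degree at most two, and it is nonnegative on $\mathbb R$. Its quadratic coefficient is

$$Q_t(h)-\sum_{s<t}y_s(h)^2\ge y_t(h)^2$$

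by (6). The polynomial is therefore at least $y_t(h)^2(\sigma-\sigma_0)^2$ for some $\sigma_0$. Evaluating at $0$ and $1$ gives

$$\sqrt{P_t(z)}+\sqrt{P_t(z')}\ge|y_t(z)-y_t(z')| .$$

So any two of the closed intervals with center $y_t(z)$ and radius $\sqrt{P_t(z)}$ meet. The supremum (5) of their left endpoints is finite and lies in all of them. That is,

$$(y_t(z)-\hat y_t)^2\le P_t(z)\qquad\text{for all }z\in Z_t .$$

Since $Q_{t+1}\ge Q_t$ and $Z_{t+1}\subseteq Z_t$, the induction continues. The last inequality, at $t=\ell$ and for the actual reinforcements, is the bound of the lemma. ■

**Theorem 2:** *Let $d\ge1$ and $K,U,X>0$. Consider sequences with $\|\mathbf x_t\|\le X$ for which some $\mathbf u$ has $\|\mathbf u\|\le U$ and $L^\ell(\mathbf u,S)\le K$.*

1. *If $\varepsilon_d=0$ and $b=10UX\sqrt{d/K}$, then on every such sequence,*
$$L^\ell(A_{d,b},S)\le L^\ell(\mathbf u,S)+20UX\sqrt{dK}+100dX^2\|\mathbf u\|^2 .$$
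2. *For any $\varepsilon_d$, and given $\ell$ and $R$, there is a choice of $b$ such that on every such sequence with $|r_t|\le R$,*
$$\sqrt{L^\ell(A_{d,b},S)}\le\sqrt K+10\sqrt d\,UX+2R\sqrt\ell\,\bigl(\sqrt{\varepsilon_d}+\tau_\ell\bigr).$$

*In particular, $V(\ell)\le108\,\Delta(\ell)$.*

**Proof** Setting $r_s=0$ for all $s>n$, where $n\ge\ell$, leaves the first $\ell$ predictions unchanged. For part 1, apply Lemma 1 to this truncated sequence and let $n\to\infty$.

For part 2, take $n=2\ell$. Truncation moves $(y_1,\ldots,y_\ell)$ by at most $\kappa=R\sqrt\ell\,\tau_\ell$ in norm. With $b=10\sqrt d\,UX/(\sqrt K+\kappa)$, Lemma 1 bounds the loss on the truncated sequence by

$$\bigl(\sqrt K+\kappa+10\sqrt d\,UX\bigr)^2+4\ell\varepsilon_dR^2 .$$

Take square roots and add $\kappa$ to return to $S$.

Finally, put $U=X=R=1$, let $K\to0$, and apply the Cauchy-Schwarz inequality with $10^2+2^2+2^2=108$. ■

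## 5 A lower bound

We now show that no algorithm improves on the noise-free bound of Theorem 2 by more than a constant factor.

**Theorem 3:** *There is a universal constant $C$ such that $\Delta(\ell)\le C\,V(\ell)$ for every discount function and every $\ell\ge1$.*

A sequence $a$ that makes $\varepsilon_d$ large suggests a burst of reinforcements whose effects reach far into the past. But the burst may be very long, and both it and its effects may have peaks that an admissible sequence cannot contain. Lemmas 4 and 5 turn short bursts into admissible sequences. We then show that if no short burst causes much loss, $g$ satisfies an approximate recurrence, and that this recurrence controls bursts of every length.

Fix $\ell$ and write $V=V(\ell)$. Our constructions use random signs and at most $2\ell+1$ dimensions. The expected loss of a learner is at most its worst-case loss, so it suffices to bound the former from below.

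To begin, let $\xi$ be a uniform random sign. Set $r_s=0$ for $s<\ell$ and $r_s=\xi$ for $s\ge\ell$. In dimension one, take $x_t=\tau_{\ell-t}$ for $t\le\ell$. (Here and below, instances after trial $\ell$ are zero.) Then $y_t=\xi x_t$ for $t\le\ell$, and the first $\ell$ predictions do not depend on $\xi$. Hence $V\ge\sum_{k<\ell}\tau_k^2$, and so

$$V\ge1\qquad\text{and}\qquad V\ge n\tau_n^2\quad(1\le n\le\ell). \tag{7}$$

For a sequence $v$ and a block length $n$, define

$$M_n(v):=\sum_i\ \max_{in\le k<(i+1)n}|v_k|^2 .$$

**Lemma 4:** *If $1\le n\le\ell$ and $c$ is a real sequence supported on $[0,4n)$, then*

$$\|Hc\|^2\le V\Bigl(4M_n(Hc)+\frac{72n}{\ell}\|c\|_\infty^2\Bigr).$$

**Proof** We may assume $c\ne0$. Let $v=Hc$ and $m=\lfloor\ell/n\rfloor$, and define $\sigma>0$ by

$$\sigma^{-2}=32\|c\|_\infty^2+4mM_n(v).$$

Draw independent uniform signs $\xi_1,\ldots,\xi_{2m}$, and start a signed copy of $c$ every $n$ trials:

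$$r_t=\sigma\sum_{i=1}^{2m}\xi_i\,c_{t-in}.$$

At most four copies overlap, so $|r_t|\le4\sigma\|c\|_\infty\le1$. The outcome is

$$y_t=p_t+\sigma\sum_{i:\,in\ge t}\xi_i\,v_{in-t},$$

where $p_t$ is the contribution of the copies with $in<t$. Since the weights are nonnegative and sum to one, $|p_t|\le4\sigma\|c\|_\infty$.

Use coordinates $0,\ldots,2m$. Let $u_0=1/\sqrt2$ and $u_i=\xi_i/(2\sqrt m)$, so that $\|\mathbf u\|=1$. For $t\le\ell$ let

$$x_{t,0}=\sqrt2\,p_t,\qquad x_{t,i}=\begin{cases}2\sqrt m\,\sigma\,v_{in-t}&\text{if }in\ge t,\\0&\text{otherwise.}\end{cases}$$

Then $\mathbf u\cdot\mathbf x_t=y_t$. The indices $in-t$ lie in different blocks, so

$$\|\mathbf x_t\|^2\le32\sigma^2\|c\|_\infty^2+4m\sigma^2M_n(v)=1 .$$

The sequence is thus admissible for every choice of signs.

Everything the learner sees before predicting $y_t$, and $p_t$ itself, depends only on the signs with $in<t$. Its expected loss on trial $t$ is therefore at least $\sigma^2\sum_{i:\,in\ge t}v_{in-t}^2$. As $t$ ranges over $1,\ldots,mn$, each index $k<mn$ occurs exactly $m$ times in these sums. So $V\ge m\sigma^2\|v_{<mn}\|^2$, which says that

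$$\|v_{<mn}\|^2\le V\bigl(4M_n(v)+32\|c\|_\infty^2/m\bigr).$$

By (3) and (7), we also have

$$\|v_{\ge mn}\|^2\le\tau_{mn}^2\cdot4n\|c\|_\infty^2\le4V\|c\|_\infty^2/m .$$

Add the two bounds and use $m\ge\ell/(2n)$. ■

The next lemma removes the maximum norms by smoothing the burst with a randomly modulated window.

**Lemma 5:** *Let $C_0=14000$. If $n\ge1$ and $a$ is supported on $[0,3n)$, then*

$$\|(Ha)_{\ge n}\|^2\le C_0V\Bigl(\frac{\|Ha\|^2}{n}+\frac{\|a\|^2}{\ell}\Bigr).$$

**Proof** For $n>\ell$ this follows from (3) and $\tau_n^2\le\tau_\ell^2\le V/\ell$. Assume $n\le\ell$.

Let $w_s=\min(s+1,n-s)/n$ for $0\le s<n$, and let $w_s=0$ for all other integers $s$. Then $|w_{s+1}-w_s|\le1/n$ for all $s$, and

$$\sum_sw_s^2\ge n^{-2}\int_0^n\min(x,n-x)^2\,dx=\frac n{12}.$$

Let $\zeta$ be uniform on the complex unit circle. For a square-summable sequence $z$ indexed by the integers, put $\tilde z_k=\sum_sw_s\zeta^sz_{k+s}$. We claim that

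$$\mathbb E\,M_n(\tilde z)\le8\|z\|^2. \tag{8}$$

Fix a block $I=[k_0,k_0+n)$, and let $z'$ be the restriction of $z$ to $[k_0,k_0+2n)$. Define $F_k=\sum_jw_{j-k}\zeta^jz'_j$. Then $|F_k|=|\tilde z_k|$ for $k\in I$, and $F_{k_0-n}=0$. Orthogonality of the powers of $\zeta$ gives

$$\mathbb E|F_k-F_{k-1}|^2\le\|z'\|^2/n^2 .$$

The maximum of $|F_k|$ on $I$ is at most the sum of the $2n-1$ absolute increments from $k_0-n$ to $k_0+n-1$. Its mean square is therefore at most $4\|z'\|^2$. Summing over blocks counts each entry of $z$ twice, which proves (8).

Now let $v=Ha$ and $c_j=\sum_sw_s\zeta^sa_{j-s}$. The sequence $c$ is supported on $[0,4n)$, and $(Hc)_k=\sum_sw_s\zeta^sv_{k+s}$. Applying (8) to $v$ and to the reversal of $a$, both extended by zeros, gives

$$\mathbb E\,M_n(Hc)\le8\|v\|^2,\qquad\mathbb E\|c\|_\infty^2\le8\|a\|^2 .$$

On the other hand,

$$\mathbb E\|Hc\|^2=\sum_sw_s^2\|v_{\ge s}\|^2\ge\frac n{12}\|v_{\ge n}\|^2 .$$

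Apply Lemma 4 to the real and imaginary parts of $c$, add the results, and take expectations. We obtain

$$\frac n{12}\|v_{\ge n}\|^2\le2V\Bigl(32\|v\|^2+\frac{576n}{\ell}\|a\|^2\Bigr),$$

which implies the lemma. ■

To pass from short bursts to long ones we use the following result of Bonsall [2], with the constant given by Treil [15, Theorem 1.1]. If $G$ is a Hankel matrix that is bounded on square-summable sequences, then

$$\|G\|\le2\sqrt e\,\sup_{\lambda\in\mathbb C,\ |\lambda|<1}\|Gk_\lambda\|,\qquad k_\lambda:=\sqrt{1-|\lambda|^2}\,(1,\lambda,\lambda^2,\ldots). \tag{9}$$

**Proof of Theorem 3** Let $d=\lceil10C_0V\rceil$ and $\eta=\sqrt{d/\ell}$. For $a$ supported on $[0,3n)$ and $v=Ha$, Lemma 5 gives

$$\|v_{\ge n}\|^2\le\frac1{10}\Bigl(\frac dn\|v\|^2+\eta^2\|a\|^2\Bigr). \tag{10}$$

For $n=d$, this rearranges to

$$\|v_{\ge d}\|^2\le\frac19\bigl(\|v_{<d}\|^2+\eta^2\|a\|^2\bigr). \tag{11}$$

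*Step 1: finding a recurrence.* As $a$ ranges over sequences supported on $[0,3d)$, the pairs $(v_{<d},\eta a)$ form a subspace of $\mathbb R^d\times\mathbb R^{3d}$. By (11), the linear map taking such a pair to $(v_d,\ldots,v_{2d-1})$ has norm at most $1/3$. Extend it by zero on the orthogonal complement. This gives matrices $F$ and $E$, with $\|F\|\le1/3$ and $\|E\|\le\eta/3$, such that $(v_d,\ldots,v_{2d-1})=Fv_{<d}+Ea$. Taking $a$ to be a coordinate vector, we get

$$g_{i+k}=\sum_{j=0}^{d-1}F_{ij}\,g_{j+k}+E_{ik}\qquad(d\le i<2d,\ \ 0\le k<3d). \tag{12}$$

Define the polynomials

$$q(z)=\frac1d\sum_{i,j}F_{ij}z^{i-j}=\sum_{h=1}^{2d-1}q_hz^h,\qquad\phi(z)=\frac1d\sum_{i,k}E_{ik}z^{i+k}.$$

On the unit circle, $|q|\le\|F\|\le1/3$ and $|\phi|\le\sqrt3\,\|E\|\le\eta$. The residuals of the recurrence with coefficients $q_h$ are

$$\delta_n:=g_n-\sum_hq_h\,g_{n-h}\qquad(n\ge2d).$$

Let $G$ be the Hankel matrix $(\delta_{2d+i+j})_{i,j\ge0}$. It factors as $G=HT$, where $T$ is convolution with the coefficients of the polynomial $z^{2d}(1-q(1/z))$. We have $\|T\|\le4/3$. Moreover, if $c$ is supported on $[0,n)$ and $n\ge d$, then $Tc$ is supported on $[0,3n)$.

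*Step 2: the first residuals are small.* For $2d\le n<4d$, put $k=n-i$ in (12) and average over $i$. This shows that $\delta_n$ is the coefficient of $z^n$ in $\phi$. The upper-left $d\times d$ corner of $G$ is thus, after reversing its columns, a submatrix of convolution with the coefficients of $\phi$. Its norm is therefore at most $\eta$.

If $c$ is supported on $[0,d)$, then (11) with $a=Tc$ now gives

$$\|Gc\|^2\le\Bigl(1+\frac19\Bigl(1+\frac{16}9\Bigr)\Bigr)\eta^2\|c\|^2\le2\eta^2\|c\|^2. \tag{13}$$

*Step 3: all residuals are small.* Let $n=2^jd$ with $j\ge0$, and let $c$ be supported on $[0,n)$. Split $c$ into $n/d$ blocks of length $d$. Delaying an input only deletes entries of the output, so (13) applies to each block. Hence $\|Gc\|^2\le2(n/d)\eta^2\|c\|^2$. Inequality (10) with $a=Tc$ then gives

$$\|(Gc)_{\ge n}\|^2\le\frac1{10}\Bigl(2+\frac{16}9\Bigr)\eta^2\|c\|^2\le\eta^2\|c\|^2 .$$

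Equivalently, $G$ has norm at most $\eta$ on inputs supported on $[n,2n)$. As $G$ is real, this bound and (13) also hold for complex inputs.

Split $k_\lambda$ along the intervals $[0,d),[d,2d),[2d,4d),\ldots$. For $\lambda=0$ only the first piece is nonzero. Otherwise, writing $|\lambda|^n=e^{-x}$, the piece on $[n,2n)$ has norm

$$e^{-x}\sqrt{1-e^{-2x}}\le\min\bigl(\sqrt{2x},\,e^{-x}\bigr).$$

The value of $x$ doubles from one piece to the next. The norms of the pieces with $x\le1$ sum to at most $\sqrt2/(1-2^{-1/2})<4.9$. Those with $x>1$ sum to at most $\sum_{j\ge0}e^{-2^j}<0.6$. Therefore $\|Gk_\lambda\|\le(\sqrt2+5.5)\eta\le7\eta$, and (9) yields

$$\|G\|\le24\eta .$$

*Step 4: bounding $\varepsilon_{2d}$.* Let $a$ be any square-summable sequence, and let $v=Ha$. For $n\ge2d$,

$$v_n=\sum_hq_h\,v_{n-h}+(Ga)_{n-2d}.$$

So $\|v_{\ge2d}\|\le\|v\|/3+24\eta\|a\|$, and

$$\|v_{\ge2d}\|^2-\|v_{<2d}\|^2=2\|v_{\ge2d}\|^2-\|v\|^2\le4\cdot24^2\,\eta^2\|a\|^2 .$$

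This says that $\ell\varepsilon_{2d}\le2304\,d$. Together with (7), it gives

$$\Delta(\ell)\le2306\,d+V\le\bigl(2306(10C_0+1)+1\bigr)V. \qquad ■$$

## 6 Particular discount functions

Say that $g$ *satisfies a linear recurrence* if there are $n\ge1$ and real $q_1,\ldots,q_n$ such that $g_k=\sum_{h=1}^nq_hg_{k-h}$ for all $k\ge n$. Equivalently, $y_t-\sum_hq_hy_{t+h}$ is a fixed linear combination of $r_t,\ldots,r_{t+n-1}$. This is a Bellman equation of order $n$. Geometric weights and finite windows are both examples. The link between such recurrences and Hankel matrices of finite rank goes back to Kronecker (see [7]).

**Theorem 6:** *For a discount function $g$, the following are equivalent.*

1. *$V(\ell)$ is bounded.*
2. *$\varepsilon_d=0$ for some $d$.*
3. *$g$ satisfies a linear recurrence.*
4. *There is a number $D$ with the following property. For all $N$ and all $K,U,X>0$, some algorithm guarantees $L^\ell(A,S)\le(\sqrt K+UX\sqrt D)^2$ for all $\ell$ and $S$ with $\|\mathbf x_t\|\le X$ and $\min_{\|\mathbf u\|\le U}L^\ell(\mathbf u,S)\le K$.*

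**Proof** If 1 holds, then $\Delta(\ell)$ is bounded by Theorem 3. So one value of $d$ attains the minimum in (2) for infinitely many $\ell$, and for this $d$ we must have $\varepsilon_d=0$. Statement 2 implies 4, with $D=100d$, by Theorem 2. Clearly 4 implies 1.

Suppose that $\varepsilon_d=0$. By counting dimensions, some nonzero $a$ supported on $\{0,\ldots,d\}$ has $(Ha)_{<d}=0$. Then $Ha=0$ by (4), and solving for the term with the last nonzero $a_j$ gives a recurrence.

Conversely, under a recurrence the range of $H$ is spanned by finitely many columns. On the unit sphere of this finite-dimensional space, $\|v_{\ge d}\|$ tends to zero uniformly. Hence $\varepsilon_d=0$ for large $d$. ■

The model of [13] puts no bound on the reinforcements, and in that model the failure without a recurrence is complete. The first $\ell$ rows of $H$ are then linearly independent, so some finitely supported $a$ has $(Ha)_k=1$ for all $k<\ell$. Take $x_t=1$ in dimension one, and start the burst $\pm a$ at time $\ell$. The first $\ell$ outcomes all equal the hidden sign. Every learner therefore loses at least $\ell$ on one of two noise-free sequences.

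Next we find the cost of mixing several discount rates.

**Theorem 7:** *Let the discount function be $g_k=\sum_{i=1}^np_i\gamma_i^k$, with $p_i>0$ and distinct $\gamma_i\in(0,1)$. For all sufficiently large $\ell$, depending on $g$, $V(\ell)$ is within universal constant factors of $\Sigma:=\sum_i1/(1-\gamma_i^2)$.*

**Proof** We have $(Ha)_k=\sum_ip_i\gamma_i^k\sum_ja_j\gamma_i^j$. By polynomial interpolation, the range of $H$ is the whole span $W$ of the sequences $(\gamma_i^k)_k$. Let $d_*$ be the least $d$ with $\varepsilon_d=0$. Then $\Delta(\ell)\to d_*$, so it suffices to show that $d_*=\Theta(\Sigma)$.

Let $Y_1,\ldots,Y_n$ be independent positive integer variables with $\Pr(Y_i>k)=\gamma_i^k$. Let $Y$ be their sum, and put $v_k=\Pr(Y>k)$. The generating function of $v$ is

$$\frac1{1-z}\Bigl(1-\prod_i\frac{(1-\gamma_i)z}{1-\gamma_iz}\Bigr),$$

so $v\in W$ by partial fractions. With primes denoting independent copies,

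$$2d_*\ge2\|v_{<d_*}\|^2\ge\|v\|^2=\mathbb E\min(Y,Y')\ge\sum_i\mathbb E\min(Y_i,Y_i')=\Sigma .$$

For the other direction, let $B(z)=\prod_i(z-\gamma_i)/(1-\gamma_iz)$. On the unit circle, $|B|=1$ and $|B'|\le\sum_i(1+\gamma_i)/(1-\gamma_i)\le4\Sigma$. Jackson's theorem states that a function on the circle with Lipschitz constant $\Lambda$ is uniformly within $O(\Lambda/d)$ of a trigonometric polynomial of degree at most $d$. Let $J$ be such an approximation to $\overline B$, and put

$$\Phi(z)=z^d\bigl(1-J(z)B(z)\bigr)=\sum_{j\ge0}\Phi_jz^j .$$

Then $|\Phi|=O(\Sigma/d)$ on the circle, and $\Phi(\gamma_i)=\gamma_i^d$. The map $v\mapsto(\sum_j\Phi_jv_{k+j})_k$ therefore has norm $O(\Sigma/d)$ and sends each $v\in W$ to $v_{\ge d}$. So $\varepsilon_d=0$ once $d$ exceeds a universal multiple of $\Sigma$. ■

Finally, we give the rate of growth for some weights that satisfy no recurrence.

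**Theorem 8:** *As $\ell\to\infty$, with constants depending on the parameter of $g$:*

1. *if $g_k\propto\gamma^k/(k+1)$ with $0<\gamma<1$, then $V(\ell)=\Theta(\ln\ell)$;*
2. *if $g_k\propto e^{-k^\beta}$ with $\beta>0$ and $\beta\ne1$, then $V(\ell)=\Theta((\ln\ell)^{1/\beta})$;*
3. *if $g_k\propto(k+1)^{-\alpha}$ with $\alpha>1$, then $V(\ell)=\Theta(\ell^{1/(2\alpha-1)})$.*

*In each case the waiting strategy, with a suitable $d$, attains this order.*

**Proof** In the three cases, $\tau_d^2$ is at most $e^{-\Omega(d)}$, $e^{-\Omega(d^\beta)}$ and $O(d^{2-2\alpha})$, respectively. Minimizing $d+\ell\tau_d^2$ gives the upper bounds. In the appendix we show that $\varepsilon_d$ is at least $e^{-O(d)}$, $e^{-O(d^\beta)}$ and $\Omega(d^{2-2\alpha})$, respectively. Minimizing $d+\ell\varepsilon_d$ and applying Theorem 3 gives the lower bounds. ■

## 7 Discussion

For noise-free linear prediction with bounded data in unrestricted dimension, these results answer three questions.

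- *Is the Bellman equation only a computational convenience?* No. By Theorem 6, bounded loss requires a Bellman equation of some finite order. The proof of Theorem 3 is a quantitative form of this: from the existence of a good learner it extracts an approximate recurrence of order $O(V(\ell))$.

- *When is there an advantage over waiting for the outcome?* For geometric weights, the waiting bound grows like $\ln\ell$ while the optimal loss is bounded. For the three families in Theorem 8, no method improves on waiting by more than a constant factor.

- *What does it cost to combine discount rates?* By Theorem 7, in the long run the costs of the separate rates add, up to a universal factor. This is so even if the rates are nearly equal or some have very small weight. Continuous mixtures, such as cases 1 and 3 of Theorem 8, can have unbounded loss. Averaging geometric learners does not avoid this, since an outcome may be linear in the instances when its geometric components are not.

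**Open problems.** The constant in Theorem 3 is very large, and we have not tried to reduce it. The dimension in its proof grows with $\ell$. This suits the dimension-free bounds of [13], but it leaves the joint dependence on $N$ and $\ell$ undetermined. For noisy sequences, Theorem 2 gives an upper bound that we do not claim is tight. Finally, the algorithm of Section 3 uses its whole history. It would be interesting to know whether loss $O(\Delta(\ell))$ is always attainable by a gradient-descent rule built on the recurrence of Section 5.

## Appendix

Here we prove the lower bounds on $\varepsilon_d$ used in Theorem 8. Since $\varepsilon_d$ is nonincreasing, it is enough to consider large $d$. One lemma covers all the cases that are mixtures of geometric weights.

**Lemma 9:** *Suppose that $g_k=\int_0^\infty e^{-ks}f(s)\,ds$ with $f\ge0$. If $m\ge7$ is an integer and $f\ge f_0>0$ on $[m/(4d),\,m/(2d)]$, then $\sqrt{\varepsilon_d}\ge144^{-m}f_0/5$.*

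**Proof** We construct a sequence $w$ that lies mostly beyond index $d$, and then approximate it by some $Ha$.

Let $h=1/(4d)$. Let $\phi(s)=(-1)^i\binom{m-1}i/h$ on $[(m+i)h,(m+i+1)h)$ for $0\le i<m$, and let $\phi=0$ elsewhere. Put $w_k=\int\phi(s)e^{-ks}\,ds$. The binomial theorem gives $w_0=0$ and

$$w_k=\frac{\psi(hk)^m}{hk}\quad(k\ge1),\qquad\text{where }\psi(x):=e^{-x}(1-e^{-x}).$$

On $(0,1/2]$ the function $\psi$ is increasing, and $2/5\le\psi(x)/x\le1$. For $0<x\le1/4$,

$$\psi(x+1/4)\ge\psi(2x)=e^{-x}(1+e^{-x})\psi(x)\ge\tfrac43\psi(x).$$

So for $k<d$ we have $w_{k+d}\ge\frac25(\frac43)^{m-1}w_k\ge2w_k$, and hence $\|w_{\ge d}\|\ge2\|w_{<d}\|$. Since $\psi(1/4)>1/6$, the entries with $d\le k<2d$ show that $\|w\|^2\ge36^{-m}d$.

For square-summable $a$, write $\hat a(s)=\sum_ja_je^{-js}$. Then $a\cdot Ha=\int f\hat a^2$, so $H$ is positive semidefinite. Let $\mu^2=4^md/f_0$. This is at least $\int\phi^2/f$, the integral being over the support of $\phi$. The Cauchy-Schwarz inequality gives

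$$w\cdot a=\int\phi\,\hat a\le\mu\sqrt{a\cdot Ha}\le a\cdot Ha+\mu^2/4 .$$

Choose $\lambda=\|w\|^2/(25\mu^2)$ and $a=(H+\lambda I)^{-1}w$. Then $w\cdot a=a\cdot Ha+\lambda\|a\|^2$, so $\lambda\|a\|^2\le\mu^2/4$. It follows that

$$\|w-Ha\|=\lambda\|a\|\le\|w\|/10 .$$

Consequently,

$$\|(Ha)_{\ge d}\|^2-\|(Ha)_{<d}\|^2\ge\Bigl[\Bigl(\tfrac2{\sqrt5}-\tfrac1{10}\Bigr)^2-\Bigl(\tfrac1{\sqrt5}+\tfrac1{10}\Bigr)^2\Bigr]\|w\|^2\ge\frac{\|w\|^2}4\ge25\lambda^2\|a\|^2 .$$

Thus $\sqrt{\varepsilon_d}\ge5\lambda\ge144^{-m}f_0/5$. ■

*The weights $\gamma^k/(k+1)$.* Here $f(s)$ is proportional to $e^{-s}$ for $s\ge s_0:=\ln(1/\gamma)$ and is zero otherwise. With $m=\lceil4ds_0\rceil+7$, the interval in Lemma 9 lies in $[s_0,2s_0+4]$. So $\varepsilon_d\ge e^{-O(d)}$.

*The weights $(k+1)^{-\alpha}$.* Here $f(s)$ is proportional to $s^{\alpha-1}e^{-s}$. Taking $m=7$ gives $\varepsilon_d=\Omega(d^{2-2\alpha})$.

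*The weights $e^{-k^\beta}$ with $\beta<1$.* The function $e^{-k^\beta}$ is the Laplace transform of the one-sided stable density $f_\beta$. This density satisfies $\ln f_\beta(s)\sim-c_\beta s^{-\beta/(1-\beta)}$ as $s\to0$, for a constant $c_\beta>0$ [17, Section 2.5]. Take $m=\lceil d^\beta\rceil$. On the interval in Lemma 9 we have $s=\Theta(d^{\beta-1})$, so $f_\beta(s)\ge e^{-O(d^\beta)}$. Hence $\varepsilon_d\ge e^{-O(d^\beta)}$.

*The weights $e^{-k^\beta}$ with $\beta>1$.* These are not mixtures, and we argue directly. Let $n=d+1$. Choose $a$ supported on $[0,n)$ with $\|a\|_\infty=1$ such that $v=Ha$ has $v_{<d}=0$. Then $\varepsilon_d\ge\|v\|_\infty^2/n$, so it suffices to show that $\|v\|_\infty\ge e^{-O(n^\beta)}$.

Let $P(z)=\sum_ja_jz^j$ and $\Gamma(z)=\sum_kg_kz^k$; the latter is entire. In the product $P(1/z)\Gamma(z)$, the coefficient of $z^k$ is $v_k$ for $k\ge0$. There are fewer than $n$ negative powers, each with coefficient at most one in absolute value. So for $\rho\ge1$,

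$$|P(1/\rho)|\,\Gamma(\rho)\le n+\sum_{k\ge0}|v_k|\rho^k. \tag{14}$$

Consider any polynomial of degree less than $n$. Lagrange interpolation at the points $(n+i)/(2n)$, for $0\le i<n$, bounds each of its coefficients by its maximum modulus on $[1/2,1]$ times

$$\sum_{i<n}\frac{(4n)^{n-1}}{i!\,(n-1-i)!}=\frac{(8n)^{n-1}}{(n-1)!}\le(8e)^n .$$

Let $\rho_0=\exp(\Lambda n^{\beta-1})$ for a constant $\Lambda>0$. The polynomial $P(z/\rho_0)$ has a coefficient of modulus at least $\rho_0^{-n}$. So some $\rho\in[\rho_0,2\rho_0]$ has $|P(1/\rho)|\ge(8e\rho_0)^{-n}$. Also $\Gamma(\rho)\ge g_{2n}\rho_0^{2n}$. The left side of (14) is therefore at least

$$g_0\exp\bigl((\Lambda-2^\beta)n^\beta-n\ln(8e)\bigr).$$

This is at least $n+1$ for all $n$ if $\Lambda$ is large enough in terms of $\beta$.

Finally, $|v_k|\le\tau_k\le e^{-k^\beta}$, because $(k+j)^\beta\ge k^\beta+j^\beta$. Young's inequality gives $k\ln(2\rho_0)\le k^\beta/4+O(n^\beta)$, uniformly in $k$. So (14) implies

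$$1\le\sum_k|v_k|\rho^k\le\|v\|_\infty^{1/2}\sum_ke^{-k^\beta/2}(2\rho_0)^k\le\|v\|_\infty^{1/2}\,e^{O(n^\beta)} .$$

This is the required bound, and it completes the proof of Theorem 8. ■
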